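# HOW MANY REWEIGHTED QUADRATIC PROBLEMS ARE NEEDED TO MINIMIZE A SUM OF EUCLIDEAN NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider functions $\Phi(x)=\sum_{i=1}^m\phi_i(|A_ix-b_i|)$, where each $\phi_i$ is convex and increasing, vanishes at zero, and is a concave function of the square of its argument. We count exact minimizations of functions $\sum\beta_i|A_ix-b_i|^2+\langle\gamma,x\rangle$ with scalar weights $\beta_i>0$, together with matrix-vector products. Other computations are not counted.

A deterministic procedure is constructed which attains relative accuracy $\varepsilon$ with $\min\{m,(m/\varepsilon)^{1/3}\}$ such operations, up to logarithms of $m$, $1/\varepsilon$ and the initial approximation ratio. We prove that every deterministic procedure needs this order of operations, already for sums of norms of planar vectors. At accuracy $m^{-12}$, with norms in $R^m$, randomized procedures also need order $m$ operations.

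AMS (MOS) Subject Classifications: 65K05, 90C25, 90C60

Key Words: Transformation of the objective function, reweighted least squares, sum of Euclidean norms, oracle complexity

## SIGNIFICANCE AND EXPLANATION

Location problems, robust regression, total variation problems and discrete minimal surface problems are often solved by a sequence of weighted least squares problems. This paper determines, up to logarithms, how short a deterministically chosen sequence can be in the worst case. The new procedure improves the known dependence on the accuracy from $\varepsilon^{-2/3}$ to $\varepsilon^{-1/3}$. The lower bounds show that at high accuracy no choice of scalar weights and linear terms can match the iteration count of interior point methods.

---

**1.** Eydeland [11] proposed to minimize a sum $\sum f_i(x)$ by repeatedly minimizing $\sum\beta_ig_i(f_i(x))+\langle\gamma,x\rangle$, where the transformations $g_i$ make the terms simple. He proved global convergence for several rules of choosing the coefficients, including a modification of Weiszfeld's algorithm [19]. We ask how many simplified problems the best possible rule must solve.

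We treat the case of quadratic simplified terms. Let $E=E_1\oplus\dots\oplus E_m$ be a sum of Euclidean spaces, let $b\in E$, and let $A=(A_1,\dots,A_m):R^n\to E$ be linear and injective. The problem is to find $x$ such that

$$\Phi(x)\le(1+\varepsilon)\Phi^*,\qquad \Phi(x)=\sum_{i=1}^m\phi_i(|A_ix-b_i|),\qquad \Phi^*=\min\Phi, \tag{1}$$

where $0<\varepsilon\le1$ and the functions $\phi_i:[0,\infty)\to[0,\infty)$ satisfy

$$\phi_i(0)=0,\qquad \phi_i\not\equiv0,\qquad \phi_i(t)\text{ is convex},\qquad \phi_i(\sqrt t)\text{ is concave}. \tag{2}$$

Thus the terms are convex, and so are the transformations $g_i=(\phi_i^{-1})^2$ which make them quadratic.

A procedure knows $b$, the $\phi_i$ and the dimensions. It learns about $A$ through *operations*. An operation is a product $Ax$, a product $A^Ty$, or the computation of

$$\arg\min_x\Big\{\sum_{i=1}^m\beta_i|A_ix-b_i|^2+\langle\gamma,x\rangle\Big\},\qquad \beta_i>0,\quad\gamma\in R^n. \tag{3}$$

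Arithmetic is exact, and all other computation is free. In particular, our procedure solves auxiliary convex programs which do not involve $A$. We make no claim about its running time. Put

$$R(m,\varepsilon)=\min\{m,\,(m/\varepsilon)^{1/3}\}.$$

In Sections 2 and 3 we show that $R(m,\varepsilon)$ operations suffice, up to logarithmic factors, independently of the dimensions and of the conditioning of $A$. In Section 4 we prove a matching lower bound for deterministic procedures and terms of linear growth. Section 5 gives a lower bound of order $m$ for randomized procedures at accuracy $m^{-12}$. Examples and earlier work are discussed in Section 6. The letter $C$ denotes absolute constants.

**2.** Let $L=AR^n$, so that the residuals $b-Ax$ fill the flat $b+L$. Given weights $\beta_i$, let $B$ be the operator which multiplies $E_i$ by $\beta_i$, and put $\|y\|_B^2=\langle By,y\rangle$. Each $y\in E$ has a unique *splitting*

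$$y=Bv+u,\qquad v\in L,\quad u\in L^\perp.$$

It costs three operations, since $v=Ax$, where $x$ is given by (3) with $\gamma=2A^T(Bb-y)$.

The procedure keeps subspaces $V\subset L$ and $U\subset L^\perp$. After each splitting it adjoins $v$ to $V$ and $u$ to $U$. Its knowledge does not exclude that a given $p\in b+U^\perp$ is a residual, or that a given $q\in V^\perp$ lies in $L^\perp$. If $\langle b-p,q\rangle>0$, these two possibilities are incompatible. One splitting eliminates a whole neighborhood of such a pair.

**Lemma 1.** *Let $B(b-p)+q\in BV+U$. Then for all $p'\in b+U^\perp$, $q'\in V^\perp$ and $e\in V+B^{-1}U$,*

$$2\langle b-p',q'\rangle\le\|p'-p-e\|_B^2+\|q'-q\|_{B^{-1}}^2.$$

**Proof.** Use the scalar product defined by $B$. The subspaces $V$ and $B^{-1}U$ are orthogonal. Let $\Pi$ project onto the orthogonal complement of their sum. The vector $a=b-p'$ is orthogonal to $B^{-1}U$, and $d=B^{-1}q'$ is orthogonal to $V$. Hence

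$$\langle b-p',q'\rangle=\langle\Pi a,\Pi d\rangle_B\le\tfrac14\|\Pi(a+d)\|_B^2.$$

By hypothesis, $\Pi(a+d)=\Pi(p-p'+e)+\Pi B^{-1}(q'-q)$, which gives the assertion. ∎

We next describe the intermediate goals of the procedure. By (2), $\phi_i(t)/t$ is nondecreasing and $\phi_i(t)/t^2$ is nonincreasing. At each $t>0$ the convex function $\phi_i$ is touched from above by a parabola $t^2/(2\omega)+a$ with $\omega>0$. It is therefore $C^1$ on $(0,\infty)$, and $\phi_i(t)\le t\phi_i'(t)\le2\phi_i(t)$.

Let $\phi_i^*$ be the convex conjugate of $\phi_i$. For $s,\omega\ge0$ put

$$\psi_i(s)=\phi_i^*(\sqrt{2s}),\qquad \chi_i(\omega)=\sup_{s\ge0}\,[\omega s-\psi_i(s)].$$

Since $\phi_i$ is the infimum of the parabolas above, $\psi_i$ is the supremum of the corresponding affine functions $\omega s-a$. So $\psi_i$ and $\chi_i$ are mutually conjugate, closed, convex, nondecreasing functions with values in $[0,\infty]$. Both vanish at zero. Both are finite at some positive point, and consequently both grow at least linearly. Moreover

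$$t^2/(2\omega)+\chi_i(\omega)\ge\sup_s\,[t\sqrt{2s}-\psi_i(s)]=\phi_i(t). \tag{4}$$

For $r,u\in E$ and $\omega,\sigma\in R^m_+$ define the closed convex functions

$$P(r,\omega)=\sum_i\Big[\frac{|r_i|^2}{2\omega_i}+\chi_i(\omega_i)\Big],\qquad Q(u,\sigma)=\sum_i\psi_i\big(\sigma_i+\tfrac12|u_i|^2\big),$$

with the convention $0/0=0$. Young's inequality gives

$$P(r,\omega)+Q(u,\sigma)-\langle r,u\rangle\ge\sum_i\Big[\frac{|r_i-\omega_iu_i|^2}{2\omega_i}+\omega_i\sigma_i\Big]. \tag{5}$$

Equality holds if $\omega_i\in\partial\psi_i(\sigma_i+\frac12|u_i|^2)$ for all $i$.

We call $(r,\omega,u,\sigma)$ *$\mu$-central* if

$$r\in b+V,\quad u\in U,\quad \omega_i\sigma_i\ge\mu\ \text{ for all }i,\quad P(r,\omega)+Q(u,\sigma)-\langle b,u\rangle\le2m\mu.$$

In this case $r=b-Ax$ for a known $x$, and

$$\langle b,u\rangle-Q(u,\sigma)\le\Phi^*\le\Phi(x)\le P(r,\omega). \tag{6}$$

Any starting point $x^0$ with $\mu=\Phi(x^0)>0$ gives a $\mu$-central quadruple. Take $V=\operatorname{span}\{Ax^0\}$, $U=0$, $r=b-Ax^0$ and $u=0$. Choose $t_i$ with $t_i\phi_i'(t_i)=2\mu$, and put

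$$\omega_i=t_i/\phi_i'(t_i),\qquad \sigma_i=\phi_i'(t_i)^2/2.$$

Then $\omega_i\sigma_i=\mu$ and $\psi_i(\sigma_i)=2\mu-\phi_i(t_i)$. The parabola tangent at $t_i$ gives $\chi_i(\omega_i)\le\phi_i(t_i)-\mu$. Finally, $\phi_i(t_i)\ge\mu$ implies $|r_i|\le t_i$, so that $|r_i|^2/(2\omega_i)\le\mu$.

Let $F$ be the set of $(p,w,q,\tau)$ with $p\in b+U^\perp$, $q\in V^\perp$, $w,\tau\in R^m_+$ and

$$P(p,w)+Q(q,\tau)-\langle b,q\rangle+2m\mu\le2\sum_i\sqrt{\mu w_i\tau_i}. \tag{7}$$

This set is closed and convex. It shrinks when $V$ and $U$ grow.

**Lemma 2.** *If there is no $\mu$-central quadruple, then $F\ne\emptyset$.*

**Proof.** Put $s_i=\sigma_i+\frac12|u_i|^2$ and consider the convex program

$$\min\Big\{P(r,\omega)+\sum_i\psi_i(s_i)-\langle b,u\rangle:\ r\in b+V,\ u\in U,\ \omega>0,\ \frac{\mu}{\omega_i}+\frac{|u_i|^2}2\le s_i\Big\}.$$

The objective is coercive on the feasible set, so the minimum is attained. It exceeds $2m\mu$. The construction following (6), with $t_i\phi_i'(t_i)>2\mu$, gives a strictly feasible point with finite objective. Hence there are Lagrange multipliers $w_i\ge0$. At a minimum point put

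$$q_i=r_i/\omega_i,\qquad p_i=w_iu_i,\qquad \tau_i=\mu w_i/\omega_i^2.$$

Stationarity in $r$ and $u$ gives $q\in V^\perp$ and $p\in b+U^\perp$. Stationarity in $\omega$ and $s$ gives $\tau_i+\frac12|q_i|^2\in\partial\chi_i(\omega_i)$ and $w_i\in\partial\psi_i(s_i)$. By the equality case of (5),

$$P(r,\omega)+Q(q,\tau)-\langle b,q\rangle=\sum\omega_i\tau_i,\qquad P(p,w)+Q(u,\sigma)-\langle b,u\rangle=\sum w_i\sigma_i.$$

Complementary slackness gives $w_i\sigma_i=\omega_i\tau_i=\sqrt{\mu w_i\tau_i}$. Adding the two equalities, we obtain (7). ∎

A *stage* starts from a $4\mu$-central quadruple $(r^0,\nu,u^0,\sigma^0)$ and looks for a $\mu$-central one. Put

$$S=P(r^0,\nu)+12m\mu,\qquad \delta=m\mu/S.$$

Dividing all the $\phi_i$ by $S$ replaces $(\omega,u,\sigma,\mu)$ by $(S\omega,u/S,\sigma/S^2,\mu/S)$. Within a stage we may therefore assume that $S=1$ and $\delta=m\mu\le1/12$.

Put $q_i^0=r_i^0/\nu_i$. For $y\in E_i$ let $y^\perp$ be its component orthogonal to $u_i^0$.

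**Lemma 3.** *During a stage $F$ is compact, and its points satisfy*

$$\langle b-p,q\rangle\ge\delta, \tag{8}$$

$$P(p,w)\le1,\qquad \sum w_i/\nu_i\le3m,\qquad \sum|p_i^\perp|^2/\nu_i\le72m\delta, \tag{9}$$

$$\sum\nu_i|q_i-q_i^0|^2\le24\delta,\qquad \sum\phi_i^*(|q_i|)\le2. \tag{10}$$

**Proof.** By (5) and (7),

$$\langle b-p,q\rangle\ge2m\mu+\sum\big(w_i\tau_i-2\sqrt{\mu w_i\tau_i}\big)\ge m\mu.$$

Next put

$$X=P(p,w)+Q(u^0,\sigma^0)-\langle b,u^0\rangle,\qquad Y=P(r^0,\nu)+Q(q,\tau)-\langle b,q\rangle.$$

Since $\langle b,u^0\rangle=\langle p,u^0\rangle$ and $\langle b,q\rangle=\langle r^0,q\rangle$, inequality (5) yields

$$X\ge\sum\Big[\frac{|p_i^\perp|^2}{2w_i}+w_i\sigma_i^0\Big],\qquad Y\ge\sum\Big[\frac{\nu_i}2|q_i-q_i^0|^2+\nu_i\tau_i\Big].$$

From $\nu_i\sigma_i^0\ge4\mu$ we get $2\sqrt{\mu w_i\tau_i}\le\frac12(w_i\sigma_i^0+\nu_i\tau_i)$. So (7) gives $X+Y\le6\delta+\frac12(X+Y)$, that is,

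$$X+Y\le12\delta.$$

This proves the first inequality in (10) and the second in (9). The third inequality in (9) follows because $w_i\le3m\nu_i$. By (6), $P(p,w)\le12\delta+P(r^0,\nu)=1$. These estimates also show that $F$ is bounded.

Finally, since $\phi_i(2t)\le4\phi_i(t)$, Young's inequality and (4) give $\langle r^0,q\rangle\le2P(r^0,\nu)+\frac12\sum\phi_i^*(|q_i|)$. Therefore

$$\sum\phi_i^*(|q_i|)\le Q(q,\tau)\le12\delta-P(r^0,\nu)+\langle r^0,q\rangle\le1+\tfrac12\sum\phi_i^*(|q_i|).\qquad∎$$

**3.** The procedure follows a point in the shrinking set $F$. Lemma 1 and (8) force this point to move after each splitting, while (9) and (10) limit its total movement. Blocks in which $p_i$ becomes large need separate treatment, so we also record the largest size each block has reached.

Define

$$\theta_i(t)=\inf_{w>0}\Big[\frac{t^2}{2w}+\chi_i(w)+\frac{w}{m\nu_i}\Big].$$

The bracket is jointly convex in $(t,w)$ and affine in $t^2$. Hence $\theta_i$ satisfies (2). Also $\theta_i\ge\phi_i$ and $\theta_i(t)\ge t\sqrt{2/(m\nu_i)}$. By (9), on $F$ we have

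$$\sum\theta_i(|p_i|)\le4. \tag{11}$$

For $c\ge1$ put

$$t_i(c)=\theta_i^{-1}(c/m),\qquad \rho_i(c)=m\,t_i(c)^2/c.$$

The monotonicity of $\theta_i(t)/t^2$ and $\theta_i(t)/t$ shows that $\rho_i(c)$ is nondecreasing and that $\rho_i(c)/c$ is nonincreasing. Together with the linear lower bound for $\theta_i$, this gives

$$\rho_i(c)\le\nu_ic,\qquad \rho_i(c')\le\rho_i(c)+\nu_i(c'-c)\quad\text{for }c'\ge c. \tag{12}$$

Furthermore, $\phi_i(t)\le\theta_i(t)\le c/m+t^2/\rho_i(c)$ for all $t\ge0$. Taking conjugates, we get

$$\rho_i(c)\,s^2\le4c/m+4\phi_i^*(s). \tag{13}$$

On $E_i$ define $h_i(y)=H_i(|y|)$, where

$$H_i(0)=H_i'(0)=0,\qquad H_i''(t)=\theta_i(\bar t)/\bar t^{\,2},\qquad \bar t=\max\{t,t_i(1)\}.$$

On the ball $|y|\le t_i(c)$ we have

$$\nabla^2h_i(y)\succeq I/\rho_i(c),\qquad h_i(y)\le(c/m)(1+\log c). \tag{14}$$

The first bound holds because $H_i''$ is nonincreasing, so that $H_i'(t)/t\ge H_i''(t)$. For the second, take $t=t_i(c)$. Then $t/t_i(1)\le c$ and

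$$H_i(t)\le tH_i'(t)\le\theta_i(t)\big[1+\log(t/t_i(1))\big].$$

Let $K$ be the set of triples $\zeta=(p,q,c)$ such that $(p,w,q,\tau)\in F$ for some $w,\tau$, and

$$c_i\ge\max\{1,\,m\theta_i(|p_i|)\}\quad\text{for all }i.$$

It is closed and convex. Put $a_i(c)=\nu_i/\delta+\rho_i(c)$ and

$$\begin{aligned}D(\zeta',\zeta)=\sum_i\Big[&\frac{10}m\Big(c_i'\log\frac{c_i'}{c_i}-c_i'+c_i\Big)+h_i(p_i')-h_i(p_i)-\langle\nabla h_i(p_i),p_i'-p_i\rangle\\&+\frac{|(p_i'-p_i)^\perp|^2}{m\delta\nu_i}+a_i(c_i)\,|q_i'-q_i|^2\Big].\end{aligned}$$

Finally, let

$$N=\min\{2m,(m/\delta)^{1/3}\},\qquad M=m/N.$$

Denote by $e^i\in E$ the vector whose $i$th block is $u_i^0$ and whose other blocks vanish. A stage is carried out as follows.

> **(15)** Start from $\zeta^0=(0,q^0,\mathbf 1)$. For $k=0,1,\dots$:
>
> a) If $N\le\sqrt m$, put $1/\beta_i=N\big(\nu_i+\rho_i(c_i^k)/M\big)$. If $N>\sqrt m$, put $1/\beta_i=N\nu_i$, and split $Be^i$ for each $i$ with $c_i^k>M$, unless this has already been done in the stage.
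>
> b) Split $B(b-p^k)+q^k$. If a $\mu$-central quadruple now exists, end the stage.
>
> c) Let $\hat\zeta=(p^{k+1},\hat q,c^{k+1})$ minimize $D(\cdot,\zeta^k)$ on the current set $K$. Put $q_i^{k+1}=\hat q_i\,a_i(c_i^k)/a_i(c_i^{k+1})$.

Step c) is well defined by Lemmas 2 and 3. The full procedure starts from the quadruple constructed after (6). It performs stages until

$$P(r,\omega)\le(1+\varepsilon)\big[\langle b,u\rangle-Q(u,\sigma)\big]. \tag{16}$$

**Theorem 4.** *Let the $\phi_i$ satisfy (2), and let $\Phi^*>0$. From any $x^0$ the procedure finds a point satisfying (1) in at most*

$$C\,R(m,\varepsilon)\,\log(2m)\,\log\frac{2m\,\Phi(x^0)}{\varepsilon\,\Phi^*}$$

*operations.*

**Proof.** Consider one stage, and suppose that step c) has been performed $T\ge1$ times. Let $D_k$ be the minimum found at iteration $k$. Minimization with respect to $c$ shows that

$$c_i^{k+1}=\max\{c_i^k,\ m\theta_i(|p_i^{k+1}|)\},$$

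so the numbers $c_i^k$ do not decrease.

A) *The total movement is small.* Choose $\zeta=(p,q,c)$ in the last of the $T$ sets $K$, with $c$ as small as possible for this $p$. This point belongs to all the earlier sets. By (11), $\sum c_i\le5m$.

With the coefficients $a_i(c_i^k)$ held fixed, $D$ is a Bregman distance. Denote it by $\bar D$. The optimality condition in step c) gives

$$D_k+\bar D(\zeta,\hat\zeta)\le D(\zeta,\zeta^k).$$

For $a'\ge a>0$, convexity gives $a'|y-(a/a')z|^2\le a|y-z|^2+(a'-a)|y|^2$. Consequently

$$D_k+D(\zeta,\zeta^{k+1})\le D(\zeta,\zeta^k)+\sum_i\big[\rho_i(c_i^{k+1})-\rho_i(c_i^k)\big]|q_i|^2.$$

Summing over $k$ and using (13) and (10), we obtain

$$\sum_{k<T}D_k+D(\zeta,\zeta^T)\le D(\zeta,\zeta^0)+\frac4m\sum_ic_i^T+8.$$

Since $c\log(c/c')-c+c'\ge c'/2-c$, we have $D(\zeta,\zeta^T)\ge\frac5m\sum c_i^T-50$. Also $D(\zeta,\zeta^0)\le C\log(2m)$, by (9), (10), (14) and $a_i(1)\le2\nu_i/\delta$. Thus

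$$\sum_{k<T}D_k+\frac1m\sum_ic_i^T\le\Lambda,\qquad \Lambda=C\log(2m). \tag{17}$$

B) *Each iteration moves.* By (17), there are at most $m\Lambda/M=N\Lambda$ iterations in which some $c_i$ grows by more than $M$. Consider any other iteration. Put $\Delta p=p^{k+1}-p^k$ and $\Delta q=\hat q-q^k$. Both $p_i^k$ and $p_i^{k+1}$ lie in the ball of radius $t_i(c_i^{k+1})$. So (12) and (14) give

$$\sum_i\frac{|\Delta p_i|^2}{\rho_i(c_i^k)+M\nu_i}\le2D_k. \tag{18}$$

Note that $M/N=N\delta$ whenever $N<2m$.

Suppose first that $N\le\sqrt m$. Then $M\ge\sqrt m$ and $\delta\ge1/\sqrt m$, so $1/\beta_i\le N\delta\,a_i(c_i^k)$. Hence

$$\|\Delta q\|^2_{B^{-1}}\le N\delta D_k. \tag{19}$$

By (18), $\|\Delta p\|_B^2\le2N\delta D_k$. In this case put $e=0$.

Suppose now that $N>\sqrt m$. Inequality (19) holds again. The operator $B$ is constant during the stage, and $e^i\in V+B^{-1}U$ whenever $c_i^k>M$. Choose a combination $e$ of these $e^i$ such that $(\Delta p-e)_i=\Delta p_i^\perp$ in the corresponding blocks. These blocks contribute at most

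$$m\delta D_k/N\le N\delta D_k$$

to $\|\Delta p-e\|_B^2$. If there are any other blocks, then $M\ge1$, and so $N<2m$. In those blocks $\rho_i(c_i^k)\le M\nu_i$. By (18) they contribute at most $4MD_k/N=4N\delta D_k$.

In both cases Lemma 1 and (8) give $2\delta\le6N\delta D_k$. Thus $D_k\ge1/(3N)$, and (17) implies $T\le4N\Lambda$. By (17) again, at most $N\Lambda$ vectors $Be^i$ are split. The stage therefore ends after at most $CN\log(2m)$ operations.

C) *The number of stages.* Return to the original scale. A stage with parameter $\mu$ is performed only if a $4\mu$-central quadruple fails (16). In that case

$$\Phi^*\le P(r^0,\nu)<16m\mu/\varepsilon.$$

Hence $\delta\ge\varepsilon/28$ and $N\le CR(m,\varepsilon)$. The parameter of the $j$th stage is $4^{-j}\Phi(x^0)$, so there are at most $\log_4[16m\Phi(x^0)/(\varepsilon\Phi^*)]$ stages. At the end, (6) and (16) imply (1). ∎

**Remark.** If $\Phi^*=0$, one least squares problem gives the exact solution. Otherwise the final $u$ certifies the accuracy: it solves, to relative accuracy $\varepsilon$, the dual problem of maximizing $\langle b,u\rangle-\sum\phi_i^*(|u_i|)$ over $L^\perp$.

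**4.** We turn to lower bounds. The answers to the operations are now chosen by an adversary, who keeps two orthogonal subspaces $V$ and $U$ and fixes $L$ only at the end. The next lemma is a converse of Lemma 1: a sufficiently large move preserves an incompatible pair.

**Lemma 5.** *Let $V\perp U$, $a\perp U$, $q\perp V$ and $g=\langle a,q\rangle>0$. Given $B$ and $y$, put $Y=BV+U+\operatorname{span}\{Ba,q,y\}$. Suppose that*

$$\xi\perp Y,\qquad \eta\perp B^{-1}Y,\qquad \xi\perp\eta,\qquad \|\xi\|_B\|\eta\|_{B^{-1}}\ge2g.$$

*Then there are orthogonal subspaces $V'\supset V$ and $U'\supset U$, with $\dim V'=\dim V+1$ and $\dim U'\le\dim U+1$, such that*

$$y\in BV'+U',\qquad a+\xi\perp U',\qquad q+\eta\perp V'.$$

**Proof.** Apply $B^{1/2}$ to $V,a,\xi$ and $B^{-1/2}$ to $U,q,\eta,y$. This reduces the lemma to the case $B=I$. Choose $t\in(0,1)$ with $t(1-t)|\xi|^2|\eta|^2=g^2$, and put

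$$v=a+t\xi-g\eta/|\eta|^2,\qquad V'=V+\operatorname{span}\{v\}.$$

Then $v\notin V$, $v\perp U$ and $\langle q+\eta,v\rangle=0$. The vector

$$a+\xi-v=(1-t)\xi+g\eta/|\eta|^2$$

is orthogonal to $V$ and to $y$. By the choice of $t$ it is also orthogonal to $v$. Let $u$ be the component of $y$ orthogonal to $V'$. Then $u$ is orthogonal to both $v$ and $a+\xi-v$. So $U'=U+\operatorname{span}\{u\}$ has the required properties. ∎

We also need a move which is concentrated almost entirely on one coordinate.

**Lemma 6.** *Let $Z\subset R^I$ be a subspace of codimension $\ell<\alpha|I|$. Then $Z$ contains a vector $e_j-h$, where $e_j$ is a coordinate vector, $\|h\|_\infty\le\alpha$ and $|h|^2\le\alpha$.*

**Proof.** Write $Z=\{\xi:\sum\xi_iz_i=0\}$ with $z_i\in R^\ell$. For $\lambda>0$ minimize

$$\log\det G-\alpha\sum\log w_i,\qquad G=\lambda I+\sum w_iz_iz_i^T,$$

over $w\in(0,1]^I$. At a minimum point the numbers $\tau_i=w_iz_i^TG^{-1}z_i$ satisfy $\tau_i\le\alpha$, with equality when $w_i<1$. Since $\sum\tau_i\le\ell$, some $w_j$ equals $1$.

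Put $h_i=w_iz_i^TG^{-1}z_j$. Then $|h_i|\le\sqrt{w_i\tau_i\tau_j}\le\alpha$, and

$$|h|^2\le z_j^TG^{-1}(G-\lambda I)G^{-1}z_j\le\alpha.$$

Moreover, $z_j-\sum h_iz_i=\lambda G^{-1}z_j$ has squared norm at most $\lambda\alpha$. Let $\lambda\to0$ along a sequence on which $j$ is constant and $h$ converges. ∎

**Theorem 7.** *Let $\phi_i=\phi$ for all $i$, where $\phi$ satisfies (2) and $\phi(t)/t$ is bounded; for example, $\phi(t)=t$. Let $E_i=R^2$, $n=m$ and $0<\varepsilon\le1$. Every deterministic procedure which solves (1) for all $b$ and all $A$ with $A^TA=I$ needs more than*

$$R(m,\varepsilon)/2000-1$$

*operations on some instance.*

**Proof.** Suppose that $T\le R(m,\varepsilon)/2000-1$ operations suffice, and put $k=2T+2$. We may assume that the procedure finishes with one additional operation, the product of $A$ with its output.

Write vectors of $E$ as pairs of vectors in $R^m$, formed by the first and the second coordinates of the blocks. Put

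$$b=\big((1+3\varepsilon)\mathbf 1,\,0\big),\qquad M=\frac m{100k},\qquad \kappa=\sqrt{\frac{\varepsilon}{100k}}.$$

A) *The adversary survives $k$ rounds.* In a round it receives $B$ and $y$, and enlarges $V$ and $U$ so that $y\in BV+U$. It maintains vectors

$$p=(\mathbf 1+s+d,\,0)\in b+U^\perp,\qquad q=(\mathbf 1,\,z)\in V^\perp.$$

Initially $V=U=0$ and $s=d=z=0$. After $j$ rounds,

$$\begin{gathered}s\ge0,\qquad \sum(s_i+d_i)=0,\qquad \|d\|_\infty\le1,\qquad |d|^2\le2jM,\\ \|z\|_\infty\le\sqrt\varepsilon,\qquad |z|^2\le jm\kappa^2.\end{gathered} \tag{20}$$

In particular $g=\langle b-p,q\rangle=3\varepsilon m$.

Call $i$ free if $|d_i|\le1/2$ and $|z_i|\le\sqrt\varepsilon/2$. By (20), at least $0.88m$ indices are free. Let $\bar\beta$ be a median of their weights. The sets $I_+$ and $I_-$ of free indices with $\beta_i\ge\bar\beta$ and $\beta_i\le\bar\beta$, respectively, each have at least $0.44m$ elements. Form $Y$ as in Lemma 5, with $a=b-p$. Its dimension is at most $2k+1$.

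The vectors $\xi'\in R^{I_+}$ with $(\xi',0)\perp Y$ and $\xi'\perp d$ form a subspace of codimension at most $4k$. Apply Lemma 6 with $\alpha=1/(2M)=50k/m\le1/20$. We get a vector $\xi'=M(e_i-h)$ in this subspace. Replace $s$ by $s+Me_i$ and $d$ by $d-Mh$.

Only free coordinates of $d$ change, each by at most $1/2$. Since $\langle h,d\rangle=d_i$,

$$|d-Mh|^2=|d|^2-2Md_i+M^2|h|^2\le|d|^2+2M.$$

The coordinates of $\xi'$ sum to zero, because $q\in Y$.

The vectors $\eta'\in R^{I_-}$ with $(0,\eta')\perp B^{-1}Y$ and $\eta'\perp z$ also form a subspace of codimension at most $4k$. Choose a vertex $\eta'$ of its intersection with the cube $\|\eta'\|_\infty\le\kappa$. At least $0.44m-4k\ge0.4m$ coordinates of $\eta'$ equal $\pm\kappa$. Replace $z$ by $z+\eta'$. All of (20) is preserved.

For $\xi=(-\xi',0)$ and $\eta=(0,\eta')$ we have $\xi\perp\eta$ and

$$\|\xi\|_B\|\eta\|_{B^{-1}}\ge\frac M2\,\kappa\sqrt{0.4m}\ge3\cdot10^{-4}\sqrt\varepsilon\,(m/k)^{3/2}\ge6\varepsilon m=2g.$$

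The last inequality holds because $k\le10^{-3}(m/\varepsilon)^{1/3}$. Lemma 5 completes the round.

B) *Two rounds answer an operation.* The adversary keeps an isometry $A_0$ from a subspace of $R^n$ onto $V$. Each round adds one dimension to $V$, so one arbitrary direction can be added to the domain of $A_0$.

- For $Ax$, it plays a round with $y=0$, includes $x$ in the domain, and returns $A_0x$.
- For $A^Ty$, it plays the round $(I,y)$, writes $y=v+u$ with $v\in V$ and $u\in U$, and returns $A_0^{-1}v$.
- For (3), it first includes $\gamma$ in the domain. It then plays the round $(B,y)$ with $y=Bb-\frac12A_0\gamma$, writes $y=Bv+u$, and returns $x=A_0^{-1}v$.

These answers are correct for every isometry $A$ which extends the final $A_0$ and has range in the final $U^\perp$. In the third case this follows from $A^TBAx=A^Ty=A^TBb-\gamma/2$.

C) *Two instances remain.* Since $\dim V,\dim U\le k<m$, there are two such isometries. The range of the first contains $b-p$, and the range of the second is orthogonal to $q$. The procedure returns the same point, with the same residual $r$, for both.

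Let $\phi(t)=t$. For the first instance, (20) gives $\Phi^*\le\sum|p_i|=m$. For the second, $|q_i|\le1+\varepsilon/2$ gives

$$\sum|r_i|\ge\frac{\langle b,q\rangle}{1+\varepsilon/2}=\frac{1+3\varepsilon}{1+\varepsilon/2}\,m>(1+\varepsilon)m.$$

So the procedure fails on the first instance.

In the general case $\phi(t)/t$ increases to some $\ell<\infty$. For each $\ell'<\ell$ there is a constant $c$ with $\ell't-c\le\phi(t)\le\ell t$. Part A) allows arbitrary vectors $y$, so we may give the procedure the data $\lambda b$ in place of $b$. For $\ell'$ close to $\ell$ and a large $\lambda$ fixed in advance, the strict inequality above gives the same contradiction. ∎

**5.** The adversary of Section 4 applies only to deterministic procedures. For randomized ones we construct a family of problems in which the weights are of no help.

**Theorem 8.** *Let $m\ge20$ be even, $\phi_i(t)=t$, $E_i=R^m$ and $\varepsilon=m^{-12}$. For every randomized procedure which uses at most $m/20$ operations, there is an instance on which it solves (1) with probability less than $1/3$.*

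**Proof.** It suffices to give a distribution of instances on which every deterministic procedure succeeds with probability at most $0.3$.

A) *The instances.* Put $d=m/2$ and $\lambda=1/(10d^2)$. Let $a_1,\dots,a_m$ be the vectors $\pm e_1,\dots,\pm e_d$ in $R^{2d}$, and let $\mathcal S$ be their span. Let $X:R^d\to R^{2d}$ be a uniformly distributed isometry with range $\mathcal X$. Take as the flat of residuals

$$\Big\{r:\ \sum r_i+\lambda e_{d+1}\in\mathcal X,\quad \sum\langle a_i,r_i\rangle=1\Big\}. \tag{21}$$

To parametrize it, fix $b$ with $\sum b_i=-\lambda e_{d+1}$ and $\sum\langle a_i,b_i\rangle=1$. Fix also a linear isomorphism $(y,z)\mapsto J(y,z)$ onto $\{r:\sum\langle a_i,r_i\rangle=0\}$ such that $\sum J(y,z)_i=y$. Put $A(\xi,z)=J(X\xi,z)$.

Each operation can be simulated by at most six products with $X$ or $X^T$. This is clear for $Ax$ and $A^Ty$. For (3), one product gives a vector $y$ with $A^Ty=A^TBb-\gamma/2$, and we must split $y$. We have

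$$L^\perp=\{(z+ta_i)_{i=1}^m:\ z\perp\mathcal X,\ t\in R\}.$$

The part $u$ of the splitting minimizes $\sum\beta_i^{-1}|y_i-z-ta_i|^2$. For fixed $t$ the best $z$ is $(I-XX^T)(\bar y-t\bar a)$, where the bars denote averages with weights $\beta_i^{-1}$. So four products give $u$ and $v$, and one more recovers $x$ from $v$.

Including the evaluation of the final residual, fewer than $d$ products are used.

B) *What success implies.* Almost surely $\mathcal X=\{(Z\eta,\eta):\eta\in R^d\}$. Here $Z$ is distributed as $G_1G_2^{-1}$, where $G_1$ and $G_2$ are independent standard Gaussian matrices. Every entry of $Z$ is a standard Cauchy variable, because the reciprocal length of a column of $G_2^{-1}$ is distributed as the modulus of a standard Gaussian variable. The law of $Z$ is invariant under right multiplication by orthogonal matrices.

By a union bound, $\lambda\|Ze_1\|_1\le1$ with probability at least $0.9$. In that case $(\lambda Ze_1,0)$ is a convex combination $\sum w_ia_i$. The residual $r_i=w_ia_i$ then belongs to (21), so $\Phi^*=1$.

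If $r$ belongs to (21) and $\sum|r_i|\le1+\varepsilon$, then the Cauchy–Schwarz inequality gives

$$\sum\big|r_i-|r_i|a_i\big|=\sum\sqrt{2|r_i|\big(|r_i|-\langle a_i,r_i\rangle\big)}\le2\sqrt\varepsilon.$$

Hence the vector $(Z\eta,\eta)=\lambda^{-1}\sum r_i+e_{d+1}$ satisfies

$$|\eta-e_1|\le2\sqrt\varepsilon/\lambda,\qquad |Z\eta|\le2/\lambda. \tag{22}$$

Let $\mathcal E$ be the event that (22) holds for the final residual. It is determined by the answers to the products. It remains to prove that $\Pr(\mathcal E)\le0.2$.

C) *The unexplored part.* Along with each $X^Ty$, reveal $XX^Ty$ as well. The revealed vectors in $\mathcal X$ span a subspace $V$. The vectors $y-XX^Ty$ span a subspace $U\perp\mathcal X$. Both have dimension less than $d$.

Orthogonal maps which fix $V+U$ pointwise preserve the law of $X$ and all the answers. Conditionally on the answers, therefore, $\mathcal X=V\oplus\mathcal X'$, where $\mathcal X'$ is a uniformly distributed subspace of $H=(V+U)^\perp$.

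Almost surely $\mathcal S\cap V=0$. So the orthogonal projection of $\mathcal S\cap U^\perp$ into $H$ contains a subspace $\mathcal S'$ of dimension $d-\dim U$, determined by the answers. The subspaces $\mathcal X'$ and $\mathcal S'$ have positive complementary dimensions in $H$. As in B), $\mathcal X'$ is the graph of a map $Z':H\ominus\mathcal S'\to\mathcal S'$ whose matrix has standard Cauchy entries.

For $y\in U^\perp$ with projection $y'\in H$, we have $\operatorname{dist}(y,\mathcal X)=\operatorname{dist}(y',\mathcal X')$ and $|y|\ge|y'|$. Thus the least angle between $\mathcal S$ and $\mathcal X$ is at most that between $\mathcal S'$ and $\mathcal X'$. The cotangents of these angles are $\|Z\|$ and $\|Z'\|$. Consequently, for $t\ge1$,

$$\Pr\big(\mathcal E,\ \|Z\|\ge t\big)\ge\frac{\Pr(\mathcal E)}{2t}. \tag{23}$$

Let $f$ be a leading right singular vector of $Z$, taken with a random sign. It is uniform on the sphere and independent of $\|Z\|$. On the event in (23), the inequalities (22) imply

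$$|f_1|\le2\sqrt\varepsilon/\lambda+2/(\lambda t).$$

We have $\Pr(|f_1|\le s)\le s\sqrt d$. A union bound over the entries gives $\Pr(\|Z\|\ge t)\le d^3/t$. Comparing with (23) and letting $t\to\infty$, we obtain

$$\Pr(\mathcal E)\le4d^{7/2}\sqrt\varepsilon/\lambda=\frac5{8\sqrt d}\le0.2.\qquad∎$$

**6.** **Example 1.** Take $\phi_i(t)=t$. This case includes multifacility location and isotropic total variation. It also includes the area of a piecewise linear graph, since $\sqrt{1+|y|^2}=|(1,y)|$. The least squares solution $x^0$ satisfies $\Phi(x^0)\le\sqrt m\,\Phi^*$. By Theorems 4 and 7, the deterministic complexity, taken over all dimensions, lies between

$$R(m,\varepsilon)/2000-1\qquad\text{and}\qquad C\,R(m,\varepsilon)\log(2m)\log(2m/\varepsilon).$$

The classical convergence estimates for reweighting [2], [11] have constants which depend on the problem. The exponent $1/3$ in $m$ originates with Christiano et al. [8]. Chin, Mądry, Miller and Peng [7] extended it to sums of norms, with $m^{1/3}\varepsilon^{-8/3}$ quadratic problems up to logarithms.

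For scalar residuals, Ene and Vladu [10] obtained $m^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2}$. The method of Carmon et al. [6] gives $m^{1/3}\varepsilon^{-2/3}$ for the dual problem of $\ell_\infty$ regression. Manoj and Patel [15] obtained the latter bound for the maximum of Euclidean norms. They use matrix weights, and they can replace $m$ by the rank. These algorithms need much less auxiliary computation than (15). Theorem 4 improves their dependence on $\varepsilon$, and Theorem 7 shows that the new bound is optimal up to logarithms for deterministic procedures with scalar weights.

Interior point methods minimize a sum of norms in $O(\sqrt m)$ Newton steps per constant factor of accuracy [20]. Their quadratic problems weight each residual by a matrix. For $\varepsilon=m^{-a}$ with $a>1/2$, Theorem 7 shows that deterministic procedures with scalar weights need polynomially more steps. At $\varepsilon=m^{-2}$ they need order $m$ operations. On the instances of Theorem 7 this is as many as are needed to read all of $A$.

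**Example 2.** Conditions (2) hold for Huber's function, for $\sqrt{1+t^2}-1$, for the powers $t^p$ with $1\le p\le2$, and for positive combinations of these. Different terms may use different functions. For the first two, Theorem 7 again gives a matching lower bound. Theorem 4 is not optimal for every individual $\phi$: for a fixed power $p>1$ and scalar residuals, a smaller exponent of $m$ is known [1].

Several tools in the proofs are borrowed.

- In Section 2, the majorization (4) is the half-quadratic representation [12]. Splitting along $L$ and $L^\perp$ underlies Spingarn's method of partial inverses [18]. The central quadruples imitate the wide neighborhoods of interior point methods [16].
- In Section 3, step c) is a Bregman projection [4], and the increasing bounds $c_i$ follow the idea of online covering [5]. Treating a few troublesome directions explicitly is related to the method of [13] for matrix games.
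- Section 4 uses a resisting oracle in the sense of [17]. See [14] for related lower bounds when only products are allowed. Lemma 6 is a form of the leverage score reweighting theorem of Cohen et al. [9].
- In Section 5, the use of a smaller random copy in the unexplored part of a matrix comes from Braverman et al. [3].

We have not determined the complexity of randomized procedures at moderate accuracy.
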